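\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The Price of Finite Confidence: The Exact Attention Depth of Tropical Matrix Products}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We determine how many self-attention layers are needed to compute the tropical (max-plus) product $A^{\otimes L}\otimes V$ on $n$ tokens, in a Transformer without masks or positional encodings. In the limit of infinite inverse temperature $\beta$, the answer is $\min\{L,2\}$ for $n\ge6$. At every finite $\beta$, the answer is exactly $n$ for $n\ge3$. With $n$ layers, one choice of weights gives zero error at all temperatures, so no limit is needed. With fewer layers the error is $\Omega(1/\beta)$, whatever the width, the number of heads and the feed-forward networks, and one layer attains this rate when $L=1$. It follows that $n$ layers are necessary and sufficient to represent all permutation-equivariant piecewise-linear maps with softmax attention. No chain of thought of bounded length can replace a missing layer.
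\end{abstract}

\section{Introduction}

Self-attention, the central operation of the Transformer \cite{Vaswani}, averages values with softmax weights. As the inverse temperature $\beta$ grows, these weights concentrate on the largest scores. This suggests a link with the tropical semiring, in which addition is the maximum and matrix powers solve longest-path problems \cite{Baccelli,Litvinov}. Alpay and Senturk \cite{AS} formulated the link as the identity
\begin{equation}\label{eq:claim}
\lim_{\beta\to\infty}\softmax(\beta A)\,V=A\otimes V,\qquad (A\otimes V)_i=\max_j\{A_{ij}+v_j\},
\end{equation}
where $A_{ij}=\ip{q_i}{k_j}$. They concluded that $L$ layers compute the Bellman--Ford iterate $A^{\otimes L}\otimes V$. As written, \eqref{eq:claim} is false. For a score row $(1,0)$ and values $(-1,1)$, the left side is $-1$ and the right side is $1$, because attention maximizes $A_{ij}$ and not $A_{ij}+v_j$.

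Two ways to obtain tropical behavior are known. Su and Liu \cite{SuLiu} note that the limit with fixed values is a selector, and they get a tropical rational limit from values that are exponential in $\beta$. Gu, Yang and Zhou \cite{Gu} place the same quantity in the score and in the value. Using positional encodings, they simulate each maxout layer by three blocks, exactly for hard attention and with error $O(1/\beta)$ for softmax. These results do not say whether the limit can be dispensed with, whether a larger model converges faster, or how many layers are needed. One might expect a small constant number to suffice, since two hidden ReLU layers compute every continuous piecewise-linear function \cite{Brunck,Zimmermann}.

We answer the three questions for the attention considered in \cite{AS}, which has no mask and no positional encoding (Theorem~\ref{thm:main}). In the limit, two layers suffice for every $L$. At finite temperature, exact computation takes precisely $n$ layers. With fewer, no amount of width improves on the order $1/\beta$. For ReLU Transformers we make the constant explicit (Corollary~\ref{cor:explicit}), and we show that chain-of-thought steps \cite{Wei} do not restore exactness (Corollary~\ref{cor:cot}). A weaker separation between finite and infinite $\beta$ holds with arbitrary masks and positional encodings (Theorem~\ref{thm:positions}).

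The closest earlier lower bounds concern a single round of pooling. Wagstaff et al.\ \cite{Wagstaff} showed that a continuous sum-pooling model needs latent dimension $n$ to compute the maximum. Amir et al.\ \cite{Amir} showed that sums of piecewise-linear features cannot separate all multisets, since two points can move in opposite directions inside one linear piece. Our lower bound carries that observation through $n-1$ adaptive rounds and transfers it to softmax attention. The constructions use power sums \cite{Zaheer}, sorted projections \cite{Balan,Dym}, a variational formula for the sum of the $k$ largest numbers \cite{Ogryczak}, and an averaging iteration in the spirit of Michelot \cite{Michelot}. Theorem~\ref{thm:positions} adapts Safran's use of Tur\'an's theorem \cite{Safran}.

\section{Preliminaries}

Norms are maximum norms unless marked otherwise. We write $t_+=\max\{t,0\}$, and $u_{(1)}\ge\dots\ge u_{(n)}$ for the sorted entries of $u\in\R^n$. \emph{Piecewise linear} means continuous with finitely many affine pieces. All arithmetic is over the reals.

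\begin{definition}[Tropical Powers]
A token is a vector $x_i=(q_i,k_i,v_i)\in[-1,1]^p$, where $q_i,k_i\in\R^d$, $v_i\in\R$ and $p=2d+1$. The set of inputs $X=(x_1,\dots,x_n)$ is denoted by $\Omega$. With $A_{ij}=\ip{q_i}{k_j}$ and $V=(v_1,\dots,v_n)^\top$, put $Y^{(L)}=A^{\otimes L}\otimes V$, that is,
\[
Y^{(L)}_i=\max_{j_1,\dots,j_L}\{A_{ij_1}+A_{j_1j_2}+\dots+A_{j_{L-1}j_L}+v_{j_L}\}.
\]
For $z\in[-1,1]^n$, let $X(z)$ be the input with tokens $(0,0,z_i)$. On this input, every entry of $Y^{(L)}$ equals $\max z$ for every $L\ge1$.
\end{definition}

\begin{definition}[Transformers]\label{def:model}
A map is \emph{admissible} if it is computed by a finite feed-forward circuit whose gates are ReLUs and everywhere-defined $C^1$ functions. A Transformer $T$ with $D$ layers computes states
\[
h^0_i=\varphi_0(x_i),\qquad h_i^\ell=\varphi_\ell\bigl(h_i^{\ell-1},o^\ell_{i,1},\dots,o^\ell_{i,H}\bigr)\quad(1\le\ell\le D),
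\]
where the \emph{token maps} $\varphi_\ell$ are admissible. Each head has its own affine maps $W_Q,W_K,W_V$ and returns
\[
o_i=\sum_j\softmax(\beta s_i)_j\,W_V(h_j^{\ell-1}),\qquad s_{ij}=\ip{W_Q(h_i^{\ell-1})}{W_K(h_j^{\ell-1})}.
\]
At $\beta=\infty$ the weights are uniform on the maximizers. The output is $T_\beta(X)=(h^D_1,\dots,h^D_n)\in\R^n$. The maps may depend on $n$, $d$ and $L$, and they are held fixed as $\beta$ varies. The error is
\[
\err_\beta(T)=\sup_{X\in\Omega}\|T_\beta(X)-Y^{(L)}(X)\|.
\]
\end{definition}

This definition covers residual connections, ReLU, GELU and gated networks of any depth and width, and layer normalization with a positive regularizer. Our lower bounds hold in this generality. Our constructions use only \emph{gated ReLU networks}, whose gates are affine maps, ReLUs and products. A head with zero queries computes a mean at every $\beta\in[0,\infty]$; we call it \emph{uniform}.

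\begin{lemma}[Softmax at Low and High Temperature]\label{lem:softmax}
Let $s\in\R^n$, $0<\beta<\infty$ and $\alpha=\softmax(\beta s)$. Then
\[
0\le\max s-\sum_j\alpha_js_j\le\frac{\log n}{\beta},\qquad
\sum_j\Bigl|\alpha_j-\frac1n\Bigr|\le\beta\,(\max s-\min s).
\]
\end{lemma}

\begin{proof}
Both estimates are well known. The first follows from
\[
\beta\sum_j\alpha_js_j=\log\sum_je^{\beta s_j}+\sum_j\alpha_j\log\alpha_j\ge\beta\max s-\log n.
\]
For the second, $d\alpha_j/d\beta=\alpha_j(s_j-\sum_l\alpha_ls_l)$. This vector has $\ell_1$-norm at most $\max s-\min s$, and we integrate from $\beta=0$.
\end{proof}

The next three lemmas serve the lower bound. Call $B\ge1$ a \emph{norm bound} for $T$ if each of the maps $\varphi_\ell,W_Q,W_K,W_V$ has two properties. Its value at the origin has norm at most $B$. It is also $B$-Lipschitz on a convex set that contains the origin and all arguments the map receives for $X\in\Omega$ and $\beta\in[0,\infty]$. Every Transformer has a norm bound: admissible maps are locally Lipschitz, and the states are bounded uniformly in $\beta$ because heads take convex combinations.

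\begin{lemma}[Nearly Equal Tokens]\label{lem:collapse}
Let $T$ have $D$ layers, norm bound $B$ and keys of dimension at most $M$. If $\|z\|\le\rho\le1$ and $0\le\beta<\infty$, then
\[
\|T_\beta(X(z))-T_0(X(z))\|\le C\beta\rho^2,\qquad C=M(2B)^{6D+2}.
\]
\end{lemma}

\begin{proof}
Put $b=2B$. At $z=0$ all tokens have a common state $\bar h^\ell$, which does not depend on $\beta$. Each of the maps $f$ above satisfies $1+\|f(u)\|\le b(1+\|u\|)$ on its arguments. Since heads take convex combinations, induction on $\ell$ gives
\[
\|h_i^\ell-\bar h^\ell\|\le B^{2\ell+1}\rho,\qquad 1+\|h_i^\ell\|\le b^{2\ell+2}
\]
for every $\beta$. In layer $\ell$, therefore, the queries have norm at most $b^{2\ell+1}$ and any two keys differ by at most $b^{2\ell}\rho$. The scores in one row differ by at most $Mb^{4\ell+1}\rho$. The values lie within $b^{2\ell}\rho$ of the single vector $W_V(\bar h^{\ell-1})$. By Lemma~\ref{lem:softmax}, each head is within $\beta Mb^{6\ell+1}\rho^2$ of the mean of its values.

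Let $e_\ell$ be the largest distance between a state of layer $\ell$ at inverse temperature $\beta$ and the same state at inverse temperature $0$. Then $e_0=0$ and
\[
e_\ell\le B^2e_{\ell-1}+B\beta Mb^{6\ell+1}\rho^2.
\]
By induction, $e_\ell\le\beta Mb^{6\ell+2}\rho^2$.
\end{proof}

\begin{definition}[Averaging Networks]
An \emph{averaging network} with $D$ rounds takes $z\in\R^n$ and computes
\[
y_i^0=\psi_0(z_i),\qquad g^\ell=\frac1n\sum_jy_j^{\ell-1},\qquad y_i^\ell=\psi_\ell(y_i^{\ell-1},g^1,\dots,g^\ell)\quad(1\le\ell\le D).
\]
The maps $\psi_0,\dots,\psi_{D-1}$ are piecewise linear, of any dimensions, and $\psi_D$ is arbitrary.
\end{definition}

\begin{lemma}[Hiding the Maximum]\label{lem:hide}
Let $n\ge3$ and $1\le D<n$. Consider an averaging network in which each of $\psi_0,\dots,\psi_{D-1}$ has at most $P$ affine pieces on any line, and put $\gamma=(2DP)^{-D}$. There is a segment $z(\tau)$, $0\le\tau\le2\gamma$, in $[-1,1]^n$ along which $g^1,\dots,g^D$ and $z_3,\dots,z_n$ are constant, while
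\[
\max z(\tau)=\max z(0)+\tau.
\]
In particular, $y_n^D$ is constant along the segment.
\end{lemma}

\begin{proof}
We freeze one more token in each round. For $\ell=1,\dots,D$, call the tokens $1,\dots,m_\ell$ \emph{active}, where $m_\ell=D+2-\ell$. We choose an interval $I_\ell=[c_\ell-r_\ell,c_\ell+r_\ell]\subseteq[-1,1]$ and fix the inactive tokens at values in $[-1,c_\ell]$. Let $Z_\ell$ be the set of inputs that have these fixed values and whose active entries lie in $I_\ell$ and have mean $c_\ell$. We maintain two properties on $Z_\ell$:
\begin{enumerate}
\item[(i)] $g^1,\dots,g^\ell$ are constant;
\item[(ii)] $y_i^{\ell-1}=\lambda_\ell(z_i)$ for all active $i$, where $\lambda_\ell$ is a single affine map.
\end{enumerate}

For $\ell=1$, fix any tokens beyond $D+1$ at $-1$. Choose $I_1\subseteq[-1,1]$ of radius $r_1=1/P$ on which $\psi_0$ is affine. Then (ii) holds, and (i) holds because the sum of the active entries is fixed.

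Suppose that stage $\ell<D$ is complete, and let $m=m_\ell$. With the constant values of $g^1,\dots,g^\ell$ inserted, the map
\[
\chi(u)=\psi_\ell(\lambda_\ell(u),g^1,\dots,g^\ell)
\]
has at most $P$ affine pieces. Choose an interval $I_{\ell+1}\subseteq[c_\ell,c_\ell+r_\ell/D]$ of radius $r_{\ell+1}=r_\ell/(2DP)$ on which $\chi$ is affine. Fix token $m$ at
\[
z_m=c_\ell-(m-1)(c_{\ell+1}-c_\ell).
\]
Since $m-1\le D$, this number lies in $[c_\ell-r_\ell,c_\ell]$. If $z_1,\dots,z_{m-1}$ have mean $c_{\ell+1}$, then $z_1,\dots,z_m$ have mean $c_\ell$. Hence $Z_{\ell+1}\subseteq Z_\ell$.

On $Z_{\ell+1}$, the active states $y_i^\ell=\chi(z_i)$ are affine in $z_i$. This gives (ii) and shows that their sum is constant. Each inactive state $y_i^\ell$ is constant too, because it is determined by $z_i$ and $g^1,\dots,g^\ell$. So $g^{\ell+1}$ is constant, which gives (i).

At stage $D$ two tokens are still active, and $r_D=2D\gamma\ge2\gamma$. Take $z_1=c_D+\tau$ and $z_2=c_D-\tau$. All other entries are at most $c_D$, so the maximum is $c_D+\tau$.
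\end{proof}

We handle smooth gates by passing to directional derivatives, as is usual for piecewise smooth maps \cite{Scholtes}.

\begin{lemma}[Tangent Networks]\label{lem:tangent}
At each point $u$, an admissible map $f$ has a positively homogeneous piecewise-linear \emph{tangent map} $f'$ with
\[
f(u+w)=f(u)+f'(w)+o(\|w\|),
\]
and tangent maps obey the chain rule. For finite $\beta$, the tangent maps at $z=0$ of the states $z\mapsto h_i^\ell(X(z))$ form an averaging network. This remains true if extra tokens with fixed initial states are added to the input. The tangent states of the extra tokens in layer $\ell$ are then piecewise-linear functions of $g^1,\dots,g^\ell$.
\end{lemma}

\begin{proof}
The tangent map of a $C^1$ gate is its differential. That of a ReLU is $w$, $0$ or $w_+$, according as $u>0$, $u<0$ or $u=0$. These maps are Lipschitz, so the expansions can be composed.

For finite $\beta$, the output of a head is a $C^1$ function of the querying state and the attended states. It is symmetric in the $n$ attended input states, and these coincide at $z=0$. Its partial derivatives with respect to them are therefore equal at that point. So the tangent output is linear in the tangent state of the querying token, the mean $g^\ell$ of the $n$ tangent input states, and the tangent states of the extra tokens. The extra tokens start with tangent state zero. The remaining claims follow by induction on $\ell$ and the chain rule.
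\end{proof}

The last two lemmas serve the upper bounds. Attention is used only to sort projections of the tokens, and a final token map decodes the result.

\begin{lemma}[Sorting by Attention]\label{lem:sort}
Fix $a\in\R^p$ and let $u_j=\ip{a}{x_j}$.
\begin{enumerate}
\item[(i)] With $n$ layers, each having one uniform head, and with ReLU token maps of polynomial size, every token can compute $u_{(1)},\dots,u_{(n)}$ exactly on $\Omega$.
\item[(ii)] With two layers and gated ReLU token maps, every token can compute a vector that converges to $(u_{(1)},\dots,u_{(n)})$ uniformly on $\Omega$ as $\beta\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $S_k=u_{(1)}+\dots+u_{(k)}$ for $0\le k\le n$. For every real $t$,
\begin{equation}\label{eq:topk}
S_k\le kt+\sum_j(u_j-t)_+.
\end{equation}
For $0<k<n$, equality holds whenever $u_{(k+1)}\le t\le u_{(k)}$.

All tokens maintain the same numbers $U_k\ge S_k$. Let $R$ bound $|u_j|$ on $\Omega$. The first layer computes $S_n$ and sets $U_0=0$, $U_n=S_n$, and $U_k=kR$ otherwise. Before each later layer, token $j$ forms
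\[
t_{ef}=\frac{U_f-U_e}{f-e}\quad\text{and}\quad(u_j-t_{ef})_+\qquad(0\le e<f\le n).
\]
The uniform head averages the latter over $j$. The token map then replaces $U_k$ by
\[
\min\Bigl\{U_k,\ \min_{e<f}\Bigl[kt_{ef}+\sum_j(u_j-t_{ef})_+\Bigr]\Bigr\}.
\]
By \eqref{eq:topk}, the inequality $U_k\ge S_k$ is preserved.

Call $k$ \emph{exact} if $U_k=S_k$. Exact indices stay exact, and $0$ and $n$ are exact after the first layer. If some index is not exact, take consecutive exact indices $e<f$ with $f-e\ge2$. Then $t_{ef}$ is the mean of $u_{(e+1)},\dots,u_{(f)}$, so it lies in $[u_{(k+1)},u_{(k)}]$ for some $e<k<f$. This $k$ becomes exact in the next layer. After $n$ layers all $n+1$ indices are exact, and $u_{(k)}=U_k-U_{k-1}$.

(ii) A uniform head in the first layer gives every token the power sums $\sum_lu_l^e$ for $1\le e\le n$. By Newton's identities, token $j$ can then compute the coefficients of
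\[
P_j(y)=\prod_l\bigl(y-(u_l-u_j)\bigr)
\]
using affine maps and products. For a polynomial $Q=\sum_{e=0}^nc_ey^e$ and $1\le r\le n$, define
\[
N_r(Q)=\sum_{e_0<\dots<e_r}\ \prod_{t=1}^r(-c_{e_{t-1}}c_{e_t})_+.
\]
This is positive exactly when the coefficients of $Q$ have at least $r$ sign changes. If all roots of $Q$ are real, Descartes' rule is an equality: the number of sign changes is the number of positive roots, counted with multiplicity. Consequently
\[
\sigma_j=-N_r\bigl(P_j(y)\bigr)-N_{n-r+1}\bigl(P_j(-y)\bigr)\le0
\]
vanishes exactly when at most $r-1$ entries exceed $u_j$ and at most $n-r$ entries lie below it. This says that $u_j=u_{(r)}$.

In the second layer, head $r$ has query $1$, key $\sigma_j$ and value $u_j$. Its largest score is $0$. Given $\eta>0$, continuity and compactness give $\theta>0$ such that, throughout $\Omega$, $\sigma_j\le-\theta$ whenever $|u_j-u_{(r)}|\ge\eta$. The head is therefore within $\eta+2Rne^{-\beta\theta}$ of $u_{(r)}$.
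\end{proof}

Put $N=n^2(p-1)+1$ and $a_s=(1,s,\dots,s^{p-1})$ for $1\le s\le N$. Let $E(X)\in\R^{N\times n}$ be the matrix whose row $s$ lists the numbers $\ip{a_s}{x_j}$ in decreasing order. A map $F$ with values in $\R^n$ is \emph{equivariant} if permuting the tokens permutes the entries of $F$ in the same way.

\begin{lemma}[Decoding Sorted Projections]\label{lem:decode}
The following hold on $\Omega$, in each case with one decoder for all $i$.
\begin{enumerate}
\item[(i)] A gated ReLU network of size $L\,n^{O(d)}$ computes $Y_i^{(L)}$ from $(x_i,E(X))$.
\item[(ii)] If $F\colon\R^{n\times p}\to\R^n$ is equivariant and piecewise linear, a ReLU network computes $F_i(X)$ from $(x_i,E(X))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any $p$ of the vectors $a_s$ are linearly independent. By compactness there is $\kappa>0$ such that, for every $u\in\R^p$, at most $p-1$ indices $s$ violate
\begin{equation}\label{eq:good}
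|\ip{a_s}{u}|\ge\kappa\|u\|.
\end{equation}
Hence any $n^2$ vectors satisfy \eqref{eq:good} for a common $s$. In both parts we list candidates and penalize the false ones, as in McShane's extension formula \cite{McShane}.

(i) For each $(r_1,\dots,r_p)\in\{1,\dots,n\}^p$, form the candidate $w\in\R^p$ with $\ip{a_s}{w}=E_{s,r_s}$ for $s\le p$. Candidates are linear in $E$, and every token is a candidate. Define
\[
\pi(w)=\max_s\min_r|\ip{a_s}{w}-E_{s,r}|.
\]
This vanishes on tokens. Applying \eqref{eq:good} to the vectors $w-x_j$ gives $\pi(w)\ge\kappa\min_j\|w-x_j\|$.

Write $q(w),k(w),v(w)$ for the three parts of $w$, and put
\[
\Phi(w_0,\dots,w_L)=\sum_{t=1}^L\ip{q(w_{t-1})}{k(w_t)}+v(w_L).
\]
All candidates lie in a fixed cube, on which $\Phi$ is $\Lambda$-Lipschitz in each argument for some $\Lambda$. Maximizing over candidates, we get
\[
Y_i^{(L)}=\max_{w_1,\dots,w_L}\Bigl[\Phi(x_i,w_1,\dots,w_L)-\frac\Lambda\kappa\sum_{t=1}^L\pi(w_t)\Bigr].
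\]
Indeed, an optimal walk through the tokens attains $Y_i^{(L)}$ with no penalty. For any other choice, moving each $w_t$ to its nearest token changes $\Phi$ by at most the penalty, so the bracket is at most $Y_i^{(L)}$. The maximum is evaluated by $L$ steps of dynamic programming over the $n^p$ candidates.

(ii) For each tuple $\omega=(\omega_1,\dots,\omega_p)$ of permutations, define $X^\omega$ by $\ip{a_s}{x_j^\omega}=E_{s,\omega_s(j)}$ for $s\le p$. It is linear in $E$, and every reordering of $X$ occurs among the $X^\omega$. Put
\[
\delta_\omega=\max\bigl\{\kappa^{-1}\|E(X^\omega)-E(X)\|,\ \|x_1^\omega-x_i\|\bigr\}.
\]
Choose $s$ satisfying \eqref{eq:good} for all vectors $x_j^\omega-x_l$, and match the two configurations by their order along $a_s$. This gives a reordering of $X$ within $\delta_\omega$ of $X^\omega$. Swapping $x_i$ into the first place gives a reordering $X'$ within $3\delta_\omega$ of $X^\omega$. By equivariance, $F_1(X')=F_i(X)$. If $\Lambda$ is a Lipschitz constant of $F_1$, it follows that
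\[
F_i(X)=\max_\omega\bigl[F_1(X^\omega)-3\Lambda\delta_\omega\bigr],
\]
with the maximum attained at any reordering of $X$ that begins with $x_i$. The right side is piecewise linear in $(x_i,E)$, so a ReLU network computes it \cite{Arora}.
\end{proof}

\section{The Depth of Tropical Self-Attention}

We can now replace \eqref{eq:claim} by a statement that covers every temperature. The upper bound in part (b) is a direct use of the score-and-value device found in \cite{Gu}. We include it to show that the lower bound has the right order.

\begin{theorem}[Exact Depth of Tropical Products]\label{thm:main}
Let $n\ge3$ and $d,L\ge1$.
\begin{enumerate}
\item[(a)] Some Transformer with $\min\{L,2\}$ layers has $\err_\beta(T)\to0$ as $\beta\to\infty$. If $n\ge6$, no Transformer with fewer layers converges to $Y^{(L)}$, even pointwise.
\item[(b)] Some Transformer with $L$ layers, one head and states of dimension at most $2d+1$ has $\err_\beta(T)\le L\log n/\beta$. For every Transformer with fewer than $n$ layers, there is $c>0$ such that
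\[
\err_\beta(T)\ge\frac{c}{1+\beta}\qquad\text{for all }0\le\beta<\infty.
\]
\item[(c)] Some Transformer with $n$ layers, one head and size $L\,n^{O(d)}$ satisfies
\[
T_\beta(X)=A^{\otimes L}\otimes V\qquad\text{for all }X\in\Omega\text{ and all }\beta\in[0,\infty].
\]
\end{enumerate}
Thus $n$ is the least number of layers that permits exact computation at any given finite $\beta$. It is also the least number that permits error $o(1/\beta)$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} For (b), use the state $(q_i,k_i,y_i)$, with $y_i=v_i$ at the start. Each layer has query $(q_i,1)$, and its key and value both equal $(k_j,y_j)$. The scores are $A_{ij}+y_j$. If the head has weights $\alpha_{ij}$ and returns $(\bar k_i,\bar y_i)$, replace $y_i$ by
\[
\ip{q_i}{\bar k_i}+\bar y_i=\sum_j\alpha_{ij}(A_{ij}+y_j).
\]
By Lemma~\ref{lem:softmax}, this is within $\log n/\beta$ of $(A\otimes y)_i$. The map $y\mapsto A\otimes y$ is $1$-Lipschitz, so the total error after $L$ layers is at most $L\log n/\beta$.

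For (c), run Lemma~\ref{lem:sort}(i) for $a_1,\dots,a_N$ in parallel, keeping $x_i$ in the state. One uniform head with concatenated values serves all directions. After $n$ layers, token $i$ holds $(x_i,E(X))$. Append the decoder of Lemma~\ref{lem:decode}(i) to the last token map.

For (a) with $L=1$, use (b). For $L\ge2$, repeat the construction of (c) with Lemma~\ref{lem:sort}(ii). The decoder is continuous, so uniform convergence is preserved.

\medskip
\emph{Lower bound in (b).} Let $T$ have $D<n$ layers. Adding an idle layer if necessary, we may assume $D\ge1$. The output $T_\beta(X(0))$ does not depend on $\beta$. If it is nonzero, the error is bounded below by a constant. So assume that it is zero.

By Lemma~\ref{lem:tangent}, the tangent map $T'$ of $z\mapsto T_0(X(z))$ at $0$ is an averaging network with $D$ rounds. Its maps have finitely many pieces, so Lemma~\ref{lem:hide} applies with some $\gamma>0$. Along the resulting segment, the entry $T'_n$ is constant while the maximum changes by $2\gamma$. At one endpoint $z$ we thus have $|T'_n(z)-\max z|\ge\gamma$. Hence there is $\rho_0\in(0,1]$ with
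\[
|T_0(X(\rho z))_n-\rho\max z|\ge\gamma\rho/2\qquad(0<\rho\le\rho_0).
\]
Lemma~\ref{lem:collapse} now gives $\err_\beta(T)\ge\gamma\rho/2-C\beta\rho^2$. For
\[
\rho=\frac{\min\{\rho_0,\gamma/(4C)\}}{1+\beta},
\]
this is at least $\gamma\rho/4$, which has the required form.

\medskip
\emph{Lower bound in (a).} With no attention layer, the output at token $1$ ignores the other tokens, so one layer is needed. Now let $L\ge2$ and $n\ge6$, and suppose that a one-layer Transformer converges pointwise to $Y^{(L)}$. Since $\varphi_1$ is continuous, $T_\infty=Y^{(L)}$.

We use only the first coordinates of queries and keys. For $c\in(0,1)$, let $x_1=(-1,0,-1)$ and $x_2=(c-1,0,-1)$. For $l\ge3$, let $x_l=x(s_l)$, where
\[
x(s)=(-1,\ s,\ s-s^2/2),\qquad 0<s<1.
\]
All entries of $A$ are nonpositive, $A_{11}=A_{12}=0$, and row $2$ dominates every other row. An optimal walk from token $1$ therefore has the form $1,\dots,1,2,l$, and
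\[
Y_1^{(L)}=\max_{l\ge3}\Bigl(cs_l-\frac{s_l^2}2\Bigr)=\frac{c^2}2-\frac12\min_{l\ge3}(s_l-c)^2.
\]

The queries of token $1$ are fixed vectors, independent of $c$. Choose a nondegenerate interval $[s_-,s_+]\subset(0,1)$ on which $\varphi_0(x(s))$ is $C^1$, and on which each head's score from token $1$ to $x(s)$ is constant or strictly monotone. Finitely many shrinkings produce such an interval. Indeed, the argument of a ReLU is either nonpositive throughout or positive on a subinterval, and a $C^1$ score is either constant or has nonzero derivative on a subinterval.

Let $c$ be the midpoint of the interval, and fix $s_*\in(c,s_+)$. For small $\tau\ge0$, put
\[
s_3=s_*-\tau,\qquad s_4=s_*+\tau,\qquad s_5=s_-,\qquad s_6=\dots=s_n=s_+.
\]
A head with a strictly monotone score prefers token $5$ or token $6$ to both moving tokens. Its output at token $1$ is then independent of $\tau$. A head with a constant score has weights independent of $\tau$, and it weights tokens $3$ and $4$ equally. Its output changes by $o(\tau)$. Since $\varphi_1$ is locally Lipschitz, $(T_\infty)_1$ changes by $o(\tau)$. But $Y_1^{(L)}$ changes by $(s_*-c)\tau-\tau^2/2$, a contradiction.
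\end{proof}

The constant in part (b) must depend on the weights, since scaling the keys has the same effect as raising $\beta$. For the usual ReLU block we can state the dependence. The resulting bound also applies when the weights are tuned to the temperature.

\begin{corollary}[Explicit Temperature Bound]\label{cor:explicit}
Let $n\ge3$ and $1\le D<n$. Let $T$ have $D$ layers, norm bound $B$ and keys of dimension at most $M$. Suppose that each of $\varphi_0,\dots,\varphi_{D-1}$ is an affine map plus a network with one hidden layer of at most $M$ ReLUs. Then, for every finite $\beta\ge0$,
\[
\err_\beta(T)\ge\frac{(4DMB)^{-8D}}{1+\beta}.
\]
Conversely, if $L=1$, $M\ge d+1$ and $B\ge2d+1$, some Transformer of this kind has $\err_\beta(T)\le B^{-D}\log n/\beta$.
\end{corollary}

\begin{proof}
For each $\rho\in(0,1]$, the map $z\mapsto T_0(X(\rho z))$ is itself an averaging network with $P=M+1$. Lemmas~\ref{lem:hide} and~\ref{lem:collapse} give
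\[
\err_\beta(T)\ge\gamma\rho-C\beta\rho^2,\qquad\gamma=(2D(M+1))^{-D},\quad C=M(2B)^{6D+2}.
\]
Taking $\rho=\gamma/(2C(1+\beta))$ yields $\err_\beta(T)\ge\gamma^2/(4C(1+\beta))$. Finally, $4C/\gamma^2\le(4DMB)^{8D}$.

For the converse, keep $x_j$ in the state together with a copy of $(k_j,v_j)$. Let each of $\varphi_0,\dots,\varphi_{D-1}$ multiply the copy by $B$. In the last layer, apply the construction of Theorem~\ref{thm:main}(b) with the copy as key. The effective inverse temperature is $B^D\beta$. The final map $\ip{q}{\bar k}+\bar y$ is $(2d+1)$-Lipschitz when its arguments have entries in $[-1,1]$.
\end{proof}

\begin{corollary}[Equivariant Piecewise-Linear Maps]\label{cor:cpwl}
Let $n\ge3$ and $0\le\beta<\infty$. Every equivariant piecewise-linear map $\R^{n\times p}\to\R^n$ is computed exactly on $\Omega$ by a Transformer with $n$ layers, and some such map needs $n$ layers. Every such map is also the uniform limit on $\Omega$ of a two-layer Transformer as $\beta\to\infty$.
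\end{corollary}

\begin{proof}
The upper bounds combine Lemma~\ref{lem:sort} with Lemma~\ref{lem:decode}(ii). The lower bound in Theorem~\ref{thm:main}(b) used only inputs of the form $X(z)$, so it applies to $F_i(X)=\max_jv_j$.
\end{proof}

We next allow the model to think before it answers. A \emph{chain-of-thought procedure} first runs $T$ on the input, possibly together with extra tokens that have fixed initial states. It then appends thought tokens one at a time. Each passes through the $D$ layers and attends to all tokens present, without altering the states of earlier tokens. Before each step, and before answering, an arbitrary rule inspects the computation and emits a symbol from a finite alphabet. The initial state of each thought, and the final real answer, are admissible functions of the states of token $n$, the extra tokens and the earlier thoughts. Which function is used may depend on the symbols emitted so far. This covers both discrete and continuous thoughts. The number of steps is bounded in advance, by any function of $n$, $d$ and $L$.

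\begin{corollary}[Chain of Thought Does Not Replace Depth]\label{cor:cot}
Let $n\ge3$, $1\le D<n$ and $0\le\beta<\infty$. No chain-of-thought procedure with $D$ layers returns $Y_n^{(L)}$ on all of $\Omega$.
\end{corollary}

\begin{proof}
There are finitely many symbol sequences $\xi$. Forcing the procedure to follow $\xi$ makes its answer on $X(z)$ an admissible function $f_\xi(z)$. Take the averaging network of Lemma~\ref{lem:tangent} and the segment $z(\tau)$ of Lemma~\ref{lem:hide}. Neither depends on $\xi$.

By the symmetry argument in Lemma~\ref{lem:tangent}, a head of a thought token sees the tangent input states only through their means $g^1,\dots,g^D$. By induction over the steps, the tangent map $f'_\xi$ at $0$ is a function of $z_n,g^1,\dots,g^D$. It therefore takes a constant value $c_\xi$ on the segment.

Suppose that the procedure is always correct, and fix $\tau$. Some sequence $\xi$ is emitted on $X(\rho z(\tau))$ for arbitrarily small $\rho>0$. For these $\rho$ we have $f_\xi(\rho z(\tau))=\rho\max z(\tau)$. Hence $f_\xi(0)=0$ and $c_\xi=\max z(\tau)$. This is impossible, since there are finitely many $c_\xi$ and $\max z(\tau)$ fills an interval.
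\end{proof}

The absence of positional encodings matters for the number $n$. With one-hot positions and states of dimension $np$, a single uniform head delivers the whole input to every token. For narrow states, however, finite and infinite confidence remain different.

\begin{theorem}[Masks and Positional Encodings]\label{thm:positions}
Extend Definition~\ref{def:model} so that all maps may depend on the position, and each head may have a fixed mask with nonempty rows and a fixed positional bias. Suppose that each state, and the concatenation of the head outputs at each token, has dimension at most $M$. If $\err_\beta(T)=0$ for some finite $\beta$, then
\[
n\le(7M^2)^{2^D-1},
\]
whatever the size of the token maps.
\end{theorem}

\begin{proof}
Take tangent maps along $X(z)$ at $z=0$. The token maps become piecewise linear, the heads become linear, and the output is $\max z$ on $\R^n$.

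We construct sets $C_\ell\subseteq\{1,\dots,n\}$ and points $z^\ell$ with two properties. The coordinates of $z^\ell$ in $C_\ell$ are equal and strictly exceed the others. Near $z^\ell$, with the other coordinates held fixed, all states of layer $\ell$ are affine in the coordinates in $C_\ell$. For $\ell=0$, take all indices and a generic constant vector.

Suppose that $C_\ell$ and $z^\ell$ are given. At token $i$, the argument of the next token map is locally an affine function on $\R^{C_\ell}$ of rank at most $2M$. So, near $z^\ell$, the next state is locally affine outside finitely many hyperplanes. Their normals lie in a space of dimension at most $2M$. Let $U_i$ consist of the vectors in that space whose entries sum to zero.

Take a basis of $U_i$ in reduced echelon form. Join every two pivot positions by an edge. Also join each pivot to one other position in the support of its basis vector; such a position exists because the entries sum to zero. This creates at most $M(2M+1)$ edges. The support of every nonzero vector in $U_i$ contains an edge, since the vector is either nonzero at two pivots or a multiple of one basis vector.

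Now take the edges of all $n$ tokens together. By Tur\'an's theorem, a graph with $m$ vertices and $e$ edges has an independent set of size at least $m^2/(m+2e)$. We obtain an independent set $C_{\ell+1}\subseteq C_\ell$ with
\[
|C_{\ell+1}|\ge\frac{|C_\ell|^2}{7nM^2}.
\]
Consider the subspace of $\R^{C_\ell}$ on which the coordinates in $C_{\ell+1}$ are equal. A hyperplane containing it has a normal with zero sum and support in $C_{\ell+1}$. By independence, none of our hyperplanes contains it. The points of this subspace near $z^\ell$ at which the coordinates in $C_{\ell+1}$ strictly exceed the rest form a nonempty relatively open set. Choose $z^{\ell+1}$ in this set and outside all the hyperplanes.

By induction, $|C_D|\ge n(7M^2)^{-(2^D-1)}$. The maximum is not affine near a tie for first place, so $|C_D|\le1$.
\end{proof}

\section{Discussion}

The tropical picture proposed in \cite{AS} can be made correct, but its cost changes abruptly at $\beta=\infty$. One sharp head finds a maximum however closely the tokens are clustered. At finite confidence, a head sees a tight cluster only through its mean, to first order. A feed-forward network can split the cluster at that mean, and in the worst case each split removes a single token. Lemmas~\ref{lem:hide} and~\ref{lem:sort} show that this process accounts for the depth exactly. The obstacle is the sharing of weights between tokens: without it, two hidden ReLU layers are enough for the maximum \cite{Brunck}.

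The results also qualify the reading of layers as Bellman--Ford steps. That reading describes the narrow construction in Theorem~\ref{thm:main}(b). When the token maps may be large, the necessary number of attention layers is the same for all $L\ge2$. Likewise, a generated thought is weaker than a layer, because it reads the states of the input tokens without refining them.

Some limits should be kept in mind. We count attention layers, and the constructions in parts (a) and (c) rely on large token maps that include products. The lower bounds concern worst-case error on real inputs. Extra tokens and thoughts are shown not to give exactness, but we do not claim the rate $1/\beta$ in their presence. With masks or positional encodings, Theorem~\ref{thm:positions} gives only $D=\Omega(\log\log n)$ for states of polylogarithmic dimension, and we have not determined the exact depth in that setting.

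\end{document}
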